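# A Penalized Merit Function for Complementarity Problems with Degenerate Elliptic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study merit functions for complementarity problems whose mapping is a nonlinear elliptic differential operator on a bounded Lipschitz domain in $\mathbb R^n$. The integrated Fischer-Burmeister function gives no error bound, even for $-v''$. The penalized Fischer-Burmeister function gives one for uniformly elliptic Lipschitz operators. For degenerate operators, the integral of every continuous NCP-function fails. We repair this by penalizing the product of the residual and the Laplacian. The result is a single integral functional with no mesh or viscosity parameter. Assume strict monotonicity and Lipschitz conditions that admit degenerate nonconvex Isaacs operators. Then a continuous function is a viscosity solution if and only if it is a uniform limit of polynomials along which the functional tends to zero, and the functional gives a global error bound in the maximum norm. Among integrands that depend on the residual and the Laplacian and increase with the size of the residual, we characterize those that control the error. For smooth data and an exponent of at least three, smooth stationary points are solutions.

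**Key Words:** Complementarity problem, merit function, error bound, viscosity solution.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $\mathbb S^n$ be the space of symmetric matrices. A continuous function $F(x,r,\xi,X)$ on $\bar\Omega\times\mathbb R\times\mathbb R^n\times\mathbb S^n$ is called *proper* if it is nondecreasing in $r$ and nonincreasing in $X$. Write $F[v]=F(x,v,Dv,D^2v)$. The complementarity problem NCP($F$) asks for a function $u$ with given boundary values such that
$$u\ge0,\qquad F[u]\ge0,\qquad uF[u]=0\quad\text{in }\Omega .$$
Obstacle problems and games with optimal stopping have this form. With the Fischer-Burmeister function [8],
$$\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2},$$
the problem becomes
$$H[u]=0\quad\text{in }\Omega,\tag{1}$$
where $H=\phi_{FB}(r,F)$ is again proper.

Solutions of (1) need not be differentiable, and we understand them in the viscosity sense [6]. An upper semicontinuous $u$ is a *subsolution* if $H(x,u(x),\xi,X)\le0$ whenever
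$$u(x+k)\le u(x)+\xi\cdot k+\tfrac12\langle Xk,k\rangle+o(|k|^2).$$
*Supersolutions* are defined symmetrically, and a *solution* is both.

In finite dimensions, Chen, Chen and Kanzow [4] introduced the NCP-function
$$\phi_\lambda(a,b)=\lambda\phi_{FB}(a,b)+(1-\lambda)a_+b_+,\qquad 0<\lambda<1 .$$
They proved results on the stationary points and level sets of its merit function. They also proved a global error bound for uniform $P$-functions that need not be Lipschitz continuous. Differential operators are a natural test of this last feature. They are unbounded, and the maximum principle is their $P$-property. Indeed, if $F$ increases in $r$ at rate $\gamma$ and $|v-\tilde v|$ is largest at $x\in\Omega$, then
$$(v-\tilde v)(x)\,\big(F[v]-F[\tilde v]\big)(x)\ge\gamma\|v-\tilde v\|_\infty^2 .$$

Section 2 shows that the term $a_+b_+$ rescues the error bound for uniformly elliptic operators, but that no NCP-function suffices for degenerate ones. We therefore apply the penalty to a different pair of quantities. Let
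$$w(b)=b+\sqrt{1+b^2},\qquad \phi(a,b)=a_+w(b)-a_-w(-b),$$
where $a_\pm=\max\{\pm a,0\}$. Here $w$ is the Chen-Harker-Kanzow-Smale smoothing of $2b_+$ (see [5]), so $\phi$ is a smoothed form of $2(a_+b_+-a_-b_-)$. Put $T(s)=s/\sqrt{1+s^2}$, fix $p\in[n,\infty)$, and define
$$\Psi(v)=\int_\Omega\big|\phi\big(T(H[v]),-\Delta v\big)\big|^p\,dx .$$
A positive residual is expensive at a concave corner and almost free at a convex corner. For a negative residual the roles are reversed.

The definition makes sense for every proper $H$, and we work in this generality. The error bound uses the following conditions, with constants $\gamma,L>0$.

**(A1)** $H(x,r,\xi,X)-H(x,s,\xi,X)\ge\gamma(r-s)$ for $r\ge s$.

**(A2)** $|H(x,r,\xi,X)-H(x,r,\xi',X')|\le L(|\xi-\xi'|+\|X-X'\|)$.

**(A3)** If $\alpha>0$ and $\langle Xe,e\rangle-\langle Yk,k\rangle\le\alpha|e-k|^2$ for all $e,k\in\mathbb R^n$, then
$$H(y,r,\xi,Y)-H(x,r,\xi,X)\le L\big(\alpha|x-y|^2+|x-y|(1+|r|+|\xi|)\big).$$

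These conditions hold for all Isaacs operators
$$\inf_i\sup_j\big\{-\operatorname{tr}(S_{ij}S_{ij}^TX)+B_{ij}\cdot\xi+c_{ij}r-f_{ij}\big\}$$
with $c_{ij}\ge\gamma$ and coefficients that are uniformly bounded and uniformly Lipschitz in $x$. The matrices $S_{ij}$ may be singular or zero. The conditions also pass from $F$ to $\phi_{FB}(r,F)$. This is because $\phi_{FB}$ is nondecreasing and 2-Lipschitz in each argument, and increases at rate at least $2-\sqrt2$ in the direction $(1,1)$.

Our main results are Theorems 9 and 10 and Corollary 11. Under (A1)–(A3), they give a global error bound, identify the growth that the penalty must have, and characterize continuous viscosity solutions by the minimization of $\Psi$.

The closest earlier work known to us is the following.

- Führer [9] uses the product term in a constrained least-squares method for the obstacle problem of the Laplacian.
- Guermond and Popov [12] combine an $L^1$ residual with a one-sided penalty on second derivatives, for convex first-order equations.
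- Gallistl and Tran [10] base a minimal residual method on the Alexandrov-Bakelman-Pucci (ABP) estimate, for a class of uniformly elliptic equations.
- Nakano [15] treats Bellman equations by residual minimization under norm constraints.
- The papers [2, 7] seek functionals whose minimizers approximate the viscosity solution and whose stationary points are minimizers. They use the residual of a monotone difference scheme, which involves a mesh size.

Whether the choice of loss can exclude false solutions of Isaacs equations is raised as an open question in [13].

We write $C^k(\bar\Omega)$ for the restrictions of functions in $C^k(\mathbb R^n)$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|_{\partial\Omega}$ for the maximum norm on $\partial\Omega$. The unit ball is $B_1$. The letter $C$ denotes constants that may change from line to line.

## 2 Scope of NCP-Functions

Our examples use the rounded cone
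$$c_\rho(x)=\begin{cases}1-|x| & \text{if } |x|\ge\rho,\\ 1-\rho/2-|x|^2/(2\rho)&\text{if } |x|\le\rho,\end{cases}\qquad 0<\rho<1 .$$
It has bounded second derivatives. By bounded convergence, mollifying it changes each integral below arbitrarily little. So all examples can be made smooth.

**Example 1** Let $\Omega=(-1,1)$ and $F[v]=-v''$, with zero boundary values. The solution is $u=0$. The function $\phi_{FB}(c_\rho,F[c_\rho])$ vanishes for $|x|>\rho$ and lies in $[0,1]$ elsewhere. Hence it tends to zero in every $L^q$ with $q<\infty$ as $\rho\to0$, although $c_\rho\to1-|x|$.

The penalty term detects this false solution, since $\int c_\rho F[c_\rho]\to2$. The next result shows that this is a general fact for uniformly elliptic operators.

**Theorem 2** *Let $F$ be proper and satisfy (A2). Suppose that, for some $\lambda_0>0$,
$$F(x,r,\xi,X+P)\le F(x,r,\xi,X)-\lambda_0\operatorname{tr}P\quad\text{for all }P\ge0 .$$
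Let $u\in C(\bar\Omega)$ solve NCP($F$). Then there is $\tau>0$ such that all $v\in C^2(\bar\Omega)$ satisfy
$$\|v-u\|_\infty\le\|v-u\|_{\partial\Omega}+\tau(\sqrt E+E),\qquad E=\|\phi_\lambda(v,F[v])\|_n .$$*

**Proof.** We use the ABP estimate [3, Propositions 2.12 and 3.3] in the following form. Let $u_1,u_2\in C(\bar\Omega)$, one of them of class $C^2$, and let $t\ge\max_{\partial\Omega}(u_1-u_2)_+$. Suppose that $F[u_1]\le f_1$ and $F[u_2]\ge f_2$ in the viscosity sense on $G=\{u_1-u_2>t\}$, where $f_i\in C(\bar\Omega)$. Then
$$\max(u_1-u_2)\le t+C\|(f_1-f_2)_+\|_{L^n(G)} .$$

We have $u\ge0$ and $F[u]\ge0$ in $\Omega$, and $F[u]\le0$ on $\{u>0\}$. Moreover, $\phi_{FB}(a,b)\le\min\{a,b\}$ everywhere, and $\phi_{FB}\ge0$ on the nonnegative quadrant. Therefore
$$\|v_-\|_n+\|F[v]_-\|_n+\|v_+F[v]_+\|_n\le CE .$$
Let $\beta=\|v-u\|_{\partial\Omega}$ and $\eta>0$. We make three choices of $(u_1,u_2,t)$.

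1. For $(v,u,\beta+\eta)$, we have $v>\eta$ on $G$. So $\max(v-u)\le\beta+\eta+CE/\eta$.
2. For $(0,v,\beta+\eta)$, we have $|G|^{1/n}\le CE/\eta$, and $F[0]$ is bounded. So $\max(-v)\le s$, where $s=\beta+\eta+C(E/\eta+E)$.
3. For $(u,v,s)$, we have $u>0$ on $G$. So $\max(u-v)\le s+CE$.

Take $\eta=\sqrt E$, or let $\eta\to0$ if $E=0$. ∎

For $n=1$ the exponent $1/2$ is optimal. In Example 1, the function $v=\rho c_\rho$ has $E\le2\rho^2$ and $\|v\|_\infty\ge\rho/2$.

Without uniform ellipticity, no choice of NCP-function helps, even when the solution is constant.

**Proposition 3** *Let $\Omega=B_1$, $t>0$, and
$$F(x,r,\xi)=r-1-(1-|x|)\min\{|\xi|,t\}.$$
Then $F$ satisfies (A1)–(A3), and $u=1$ solves NCP($F$). Let $\ell(x,r,\xi,X)\ge0$ be continuous and vanish whenever $r>0$ and $F=0$. Suppose that $\ell=o(\|X\|^n)$ as $\|X\|\to\infty$, uniformly for bounded $(x,r,\xi)$. Then $v_\rho=1+tc_\rho$ equals $u$ on $\partial\Omega$, and
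$$\int_\Omega\ell[v_\rho]\,dx\to0,\qquad\|v_\rho-u\|_\infty\to t\qquad(\rho\to0).$$
In particular, this holds for $\ell=|\varphi(r,F)|^q$, with any continuous NCP-function $\varphi$ and any $0<q<\infty$.*

**Proof.** The assertions about $F$ and $u$ are immediate. For $|x|\ge\rho$ we have $F[v_\rho]=0$. For $|x|=s\rho$ with $s<1$, we have $D^2v_\rho=-(t/\rho)I$ and
$$F[v_\rho]=t(1-s)\big(1-\rho(1+s)/2\big)\in[0,t].\tag{2}$$
The integral is therefore $\rho^n\,o(\rho^{-n})$. ∎

The maximum norm of the residual has the opposite defect: it may reject the true solution. Take $F=r+|\xi|-1$ on $(-1,1)$, whose solution with zero boundary values is $1-e^{|x|-1}$. Suppose that $v\in C^1$, $v(\pm1)=0$ and $|\min\{v,F[v]\}|\le\varepsilon<1/2$. Then $y=1+\varepsilon-v$ satisfies $|y'|\le y$ wherever $y<1$, and $y\le2\varepsilon$ at a critical point of $v$. This forces $2\varepsilon\ge e^{-2}$.

## 3 Properties of New Merit Function

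From now on $H$ is proper and $R=T\circ H$. For a given function $v$, we write $a=R[v]$ and $b=-\Delta v$. We begin with the scalar function $\phi$.

**Proposition 4** *The function $\phi$ has the following properties.*

1. *$\phi(a,b)=a\,w(b\operatorname{sgn}a)$. In particular, $\phi(-a,-b)=-\phi(a,b)$, and $\phi(a,b)=0$ if and only if $a=0$.*
2. *$|\phi(a,-a/\varepsilon)|\le\varepsilon/2$ for all $\varepsilon>0$.*
3. *If $K\ge1$ and $b\ge-nK$, then $(K+b/n)^n\le(3n)^pK^{n+p}w(b)^p$.*
4. *If $a\ne0$, then $\partial_a\phi>0$ and $\partial_b\phi=|a|(1+b^2)^{-1/2}\,\partial_a\phi$.*

**Proof.** Result 1 restates the definition. Result 2 follows from $w(-b)=1/w(b)$ and $w(b)\ge2b$. Result 4 follows from $w'=w/\sqrt{1+b^2}$.

For Result 3 with $b\le0$, use $w(b)\ge1/(1+2nK)\ge1/(3nK)$. For $b\ge0$, use $K+b/n\le Kw(b)$, $w(b)\ge1$ and $p\ge n$. ∎

Replacing $v$ by $-v$ and $H$ by $-H(x,-r,-\xi,-X)$ preserves $\Psi$, properness and (A1)–(A3). We refer to this as *symmetry*.

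We first show that $\Psi$ can always be made small. Ordinary vanishing viscosity is not enough for this, because nonconvex uniformly elliptic equations need not have classical solutions. Since $R$ is bounded, however, the Laplacian dominates it for large Hessians. Gaining regularity by changing an operator at large Hessians is an idea of Krylov [14].

**Theorem 5** *For every $g\in C(\partial\Omega)$ there are polynomials $v_k$ such that $\Psi(v_k)\to0$ and $\|v_k-g\|_{\partial\Omega}\to0$.*

**Proof.** Fix $\varepsilon>0$. We first solve
$$-\varepsilon\Delta v+R[v]=0\ \text{ in }\Omega,\qquad v=g\ \text{ on }\partial\Omega.\tag{3}$$
Let
$$R_j(x,r,\xi,X)=\min_{y\in\bar\Omega}\{R(y,r,\xi,X)+j|x-y|\}.$$
These operators are proper, bounded by 1 and $j$-Lipschitz in $x$. They converge locally uniformly to $R$. The operator
$$-\varepsilon\operatorname{tr}X+R_j+r/j\tag{4}$$
is proper, satisfies (A1), and is Lipschitz in $x$ uniformly in the other variables. For such an operator, comparison and Perron's method [6, Theorems 3.3 and 4.1] give a continuous solution between any continuous subsolution and supersolution that agree on $\partial\Omega$.

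Let $z_\pm\in C^2(\Omega)\cap C(\bar\Omega)$ solve $-\varepsilon\Delta z_\pm=\pm2$ with boundary values $g$. For $j\ge\|z_\pm\|_\infty$, the function $z_-$ is a subsolution for (4) and $z_+$ is a supersolution. We obtain solutions $u_j$ with $z_-\le u_j\le z_+$.

They satisfy $|\Delta u_j|\le2/\varepsilon$ in the viscosity sense, hence in the sense of distributions. Interior gradient estimates and the barriers $z_\pm$ give a uniformly convergent subsequence. By stability of viscosity solutions, its limit $v$ solves (3).

Now $|\Delta v|\le1/\varepsilon$, so $v\in W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. Such a function has, almost everywhere, a second-order Taylor expansion given by its weak derivatives [3, Proposition 2.2]. Thus (3) holds almost everywhere, which means that $b=-a/\varepsilon$. By Result 2 of Proposition 4,
$$\Psi(v)\le|\Omega|(\varepsilon/2)^p .$$

It remains to approximate $v$. Write $v=N+h$, where $N$ is the Newtonian potential on $\mathbb R^n$ with $\Delta N=1_\Omega\Delta v$. Then $h\in C(\bar\Omega)$ is harmonic in $\Omega$. Since $\Omega$ is Lipschitz, the Keldysh theorem [11, Chapter 1] shows that $h$ is a uniform limit on $\bar\Omega$ of functions $h_k$ harmonic near $\bar\Omega$.

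Let $N_k$ be mollifications of $N$. The functions $N_k+h_k$ converge uniformly to $v$. Their first and second derivatives converge almost everywhere in $\Omega$, and their Laplacians are bounded by $1/\varepsilon$. Since $|R|\le1$, bounded convergence gives $\Psi(N_k+h_k)\to\Psi(v)$. Finally, approximate $N_k+h_k$ by polynomials in $C^2(\bar\Omega)$, and let $\varepsilon\to0$. ∎

Theorem 5 holds even if (1) has no solution, so the value of $\inf\Psi$ does not test solvability.

We next turn to stationary points. For complementarity problems, properness of $F$ plays the role of the $P_0$-condition in [4].

**Theorem 6** *Let $p\ge\max\{n,3\}$, and let $\partial\Omega$ be of class $C^2$. Suppose that either $H=\phi_{FB}(r,F)$ with $F$ proper and of class $C^2$, or $H$ is of class $C^2$ with $\partial_rH>0$. Let $v\in C^4(\bar\Omega)$ satisfy $\Psi'(v)h=0$ for all $h\in C^2(\bar\Omega)$ that vanish on $\partial\Omega$. Then $H[v]=0$ in $\Omega$.*

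**Proof.** In both cases $H$ is locally Lipschitz, and on $\{H\ne0\}$ it is $C^2$ with $\partial_rH>0$. For $\phi_{FB}$, this holds because both partial derivatives are positive off its zero set. Since $|\phi_{FB}|\,\|D^2\phi_{FB}\|$ is bounded, we also have
$$|Da|\le C,\qquad\|D^2a\|\le C/|a|\qquad\text{on }\{a\neq0\}.\tag{5}$$

Let $\mu=\partial_a|\phi|^p(a,b)$. This function is continuous, has the sign of $a$, and satisfies $|\mu|\le C|a|^{p-1}$. Differentiation under the integral and Result 4 of Proposition 4 give
$$\Psi'(v)h=\int_{\{a\ne0\}}\mu\,\big(-\operatorname{tr}(AD^2h)+B\cdot Dh+ch\big)\,dx,$$
where
$$A=-\partial_XR+|a|(1+b^2)^{-1/2}I,\qquad B=\partial_\xi R,\qquad c=\partial_rR .$$
On $\{a\ne0\}$ these coefficients are bounded and continuous, $A$ is positive definite, and $c>0$.

Suppose that $a(z)\ne0$ for some $z\in\partial\Omega$. Let $\varrho$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Choose a smooth $\zeta\ge0$ with $\zeta(z)=1$, supported in a neighborhood of $z$ where $\varrho$ is $C^2$ and $a$ has one sign. For $h_t=t\zeta(1-e^{-\varrho/t})$, the expression in parentheses equals
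$$t^{-1}e^{-\varrho/t}\zeta\langle AD\varrho,D\varrho\rangle+O(t+e^{-\varrho/t}).$$
Hence, as $t\downarrow0$,
$$\Psi'(v)h_t\to\int_{\partial\Omega}\mu\zeta\langle AD\varrho,D\varrho\rangle\ne0 .$$
This is a contradiction, so $a=0$ on $\partial\Omega$.

Now take a smooth odd function $\theta$ with $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. Then $h_t=\theta(a/t)$ is $C^2$ with compact support in $\Omega$. By (5), its first two derivatives are $O(t^{-2})$. They are supported in $\{t\le|a|\le2t\}$. On this set $\mu=O(t^2)$, and its measure tends to zero. Therefore
$$0=\lim_{t\downarrow0}\Psi'(v)h_t=\int_{\{a\ne0\}}c\,|\mu|\,dx,$$
and $a=0$ in $\Omega$. ∎

All lower bounds for $\Psi$ come from the following lemma. Inequality (6) is the classical contact set argument of Alexandrov and Jensen; compare [6, Lemma A.3].

**Lemma 7** *Let $U\subset\Omega$ be open with diameter at most $d$. Let $v\in C^2(\bar\Omega)$, $K\ge1$ and $\sigma>0$, and let $\vartheta-\frac K2|x|^2$ be concave on $\mathbb R^n$. Suppose that
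$$\max_{\bar U}(v-\vartheta)>\max_{\partial U}(v-\vartheta)+\sigma d .$$
Let $\Gamma$ be the set of points that maximize $v-\vartheta-q\cdot x$ over $\bar U$ for some $|q|\le\sigma$. Then $\Gamma$ is a compact subset of $U$. On $\Gamma$ we have $v-\vartheta\ge\max_{\bar U}(v-\vartheta)-\sigma d$ and $b\ge-nK$, and
$$|B_1|\sigma^n\le\int_\Gamma(K+b/n)^n\,dx.\tag{6}$$
If, in addition, $H[v]\ge\eta>0$ on $\Gamma$, then
$$|B_1|\sigma^nT(\eta)^p\le(3n)^pK^{n+p}\,\Psi(v).\tag{7}$$*

**Proof.** The set $\Gamma$ is closed. Comparing a point of $\Gamma$ with a maximizer of $v-\vartheta$ gives the lower bound for $v-\vartheta$, and so $\Gamma\subset U$. At every point, $\vartheta$ is touched from above by a paraboloid with Hessian $KI$. Thus $D^2v\le KI$ on $\Gamma$, which gives $b\ge-nK$.

Let $\vartheta_j$ be mollifications of $\vartheta$, so that $D^2\vartheta_j\le KI$, and let $\Gamma_j$ be the corresponding sets. For large $j$ we have $\Gamma_j\subset U$. Then $D(v-\vartheta_j)$ maps $\Gamma_j$ onto $\{|q|\le\sigma\}$, and $D^2(\vartheta_j-v)\ge0$ on $\Gamma_j$. The area formula and the arithmetic-geometric mean inequality give
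$$|B_1|\sigma^n\le\int_{\Gamma_j}\det D^2(\vartheta_j-v)\,dx\le\int_{\Gamma_j}(K+b/n)_+^n\,dx .$$
Since $\vartheta_j\to\vartheta$ uniformly on $\bar U$, every neighborhood of $\Gamma$ contains $\Gamma_j$ for large $j$. This proves (6).

If $H[v]\ge\eta$ on $\Gamma$, then $\phi(a,b)\ge T(\eta)w(b)$ there. So (7) follows from (6) and Result 3 of Proposition 4. ∎

We now consider level sets and minimizing sequences, still without (A1)–(A3). A *generalized subsolution* for boundary data $g$ is an upper semicontinuous function $u$ on $\bar\Omega$ with the following property. If $\vartheta\in C^2$ and $u-\vartheta$ has a local maximum over $\bar\Omega$ at $z$, then
$$H(z,u(z),D\vartheta(z),D^2\vartheta(z))\le0,$$
unless $z\in\partial\Omega$ and $u(z)\le g(z)$. Generalized supersolutions are defined symmetrically.

As in Barles and Souganidis [1], *strong comparison* means that every bounded generalized subsolution lies below every bounded generalized supersolution in $\Omega$. We also use their method of relaxed limits.

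**Proposition 8** *Let $g\in C(\partial\Omega)$.*

1. *Suppose that there are $\vartheta_\pm\in C^2(\bar\Omega)$ with $H[\vartheta_-]<0<H[\vartheta_+]$ on $\bar\Omega$. Then, for some $c_0>0$, the set
$$\{v\in C^2(\bar\Omega):\Psi(v)<c_0,\ \|v-g\|_{\partial\Omega}\le1\}$$
is bounded in the maximum norm.*
2. *Let $v_k\in C^2(\bar\Omega)$ be uniformly bounded, with $\Psi(v_k)\to0$ and $\|v_k-g\|_{\partial\Omega}\to0$. Then
$$\overline v(x)=\limsup_{k\to\infty,\ y\to x}v_k(y),\qquad\underline v(x)=\liminf_{k\to\infty,\ y\to x}v_k(y)$$
are a generalized subsolution and supersolution, respectively. Under strong comparison, $v_k$ converges locally uniformly in $\Omega$ to the solution.*

For NCP($F$), the hypothesis of Result 1 is exactly *strict feasibility*: $\vartheta_+>0$ and $F[\vartheta_+]>0$. Indeed, one can always take $\vartheta_-=-1$.

**Proof.** *Result 1.* We may assume that $\vartheta_+$ has compact support, so that its Hessian is bounded. Choose $\sigma,\eta>0$ such that
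$$H(x,\vartheta_+,D\vartheta_++q,D^2\vartheta_+)\ge\eta\quad\text{for }x\in\bar\Omega,\ |q|\le\sigma .$$
Suppose that
$$\max_{\bar\Omega}(v-\vartheta_+)>\|v-\vartheta_+\|_{\partial\Omega}+\sigma\operatorname{diam}\Omega .$$
Then Lemma 7 applies with $U=\Omega$. On $\Gamma$ we have $v\ge\vartheta_+$, $|Dv-D\vartheta_+|\le\sigma$ and $D^2v\le D^2\vartheta_+$, so $H[v]\ge\eta$. By (7), $\Psi(v)$ is at least a fixed positive constant. This gives the upper bound, and symmetry gives the lower bound.

*Result 2.* Suppose that the subsolution property of $\overline v$ fails at $z$. We may take the test function $\vartheta$ to be quadratic, with $\vartheta(z)=\overline v(z)$ and a strict local maximum of $\overline v-\vartheta$ at $z$. For small $\rho,\eta>0$ and $U=\Omega\cap B(z,\rho)$, we then have

- $\overline v<\vartheta$ on $\bar U\setminus\{z\}$;
- $g<\vartheta$ on $\bar U\cap\partial\Omega$, a set that may be empty;
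- $H(x,\vartheta-\eta,D\vartheta+q,D^2\vartheta)\ge\eta$ for $x\in\bar U$ and $|q|\le\eta$.

Along a subsequence, $\max_{\bar U}(v_k-\vartheta)\to0$, while $\limsup_k\max_{\partial U}(v_k-\vartheta)<0$. Hence Lemma 7 applies for large $k$ with a fixed small $\sigma\le\eta$, and $v_k\ge\vartheta-\eta$ on $\Gamma$. It follows that $H[v_k]\ge\eta$ on $\Gamma$. Now (7) contradicts $\Psi(v_k)\to0$.

The assertion on $\underline v$ follows by symmetry. Strong comparison gives $\overline v=\underline v$ in $\Omega$, which implies locally uniform convergence. ∎

We come to the error bound. By a *modulus* of $u\in C(\bar\Omega)$ we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with
$$\omega(0)=0,\qquad\omega(t)\ge t,\qquad|u(x)-u(y)|\le\omega(|x-y|).$$
Every $u\in C(\bar\Omega)$ has one.

**Theorem 9** *Assume (A1)–(A3), and let $u\in C(\bar\Omega)$ be a solution of (1) with modulus $\omega$. Then there is $\tau>0$ such that
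$$\|v-u\|_\infty\le\|v-u\|_{\partial\Omega}+\tau\,\omega\big(\Psi(v)^{1/(2n+2p)}\big)+\tau\,\Psi(v)^{1/n}$$
for all $v\in C^2(\bar\Omega)$. The constant $\tau$ depends only on $n$, $p$, $\Omega$, $\gamma$, $L$, $\|u\|_\infty$, $\omega(1)$ and $\|H[0]\|_\infty$.*

No bound on $v$ or its derivatives is assumed. The proof combines Lemma 7 with inf-convolution and the inward shift of Soner [16].

**Proof.** Put $\beta=\|v-u\|_{\partial\Omega}$. By symmetry, it suffices to bound $M=\max(v-u)$. Let this maximum be attained at $z$.

Since $\Omega$ is Lipschitz, there are $\kappa,\rho\in(0,1]$, depending only on $\Omega$, and a vector $\nu=\nu(z)$ with $|\nu|\le1$, such that
$$B(x+\delta\nu,\kappa\delta)\subset\Omega\qquad\text{for }x\in\bar\Omega,\ |x-z|\le\rho,\ 0<\delta\le\rho .$$
Fix $\delta\in(0,\rho]$ and put $m=\omega(\delta)$. In Steps 1 and 2 we assume that
$$M>\beta+C_0m,\tag{8}$$
where $C_0\ge5$ is a constant chosen in Step 2.

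*Step 1: the contact set.* Set $U=\Omega\cap B(z,\rho)$, $\alpha=4m/(\kappa\delta)^2$ and $\Lambda=6m/\rho^2$. Define
$$u_\delta(x)=\min_{y\in\bar\Omega}\Big\{u(y)+\frac\alpha2|x+\delta\nu-y|^2\Big\},\qquad\vartheta(x)=u_\delta(x)+\Lambda|x-z|^2 .$$
Then $\vartheta-\frac K2|x|^2$ is concave for $K=\alpha+2\Lambda$, and $1\le K\le Cm/\delta^2$.

Let $x\in\bar U$, let $y$ attain the minimum, and put $t=|x+\delta\nu-y|$. Comparison with the point $x+\delta\nu\in\Omega$ gives $\alpha t^2/2\le\omega(t)$. If $t\ge\kappa\delta$, then concavity gives $\omega(t)\le tm/(\kappa\delta)$. This implies $t\le\kappa\delta/2$, a contradiction. Thus $t<\kappa\delta$, and consequently
$$y\in\Omega,\qquad|x-y|\le2\delta,\qquad u(x)-2m\le u(y)\le u_\delta(x)\le u(x)+m.\tag{9}$$

It follows that $\max_{\bar U}(v-\vartheta)\ge M-m$. On $\partial U\cap\partial\Omega$ we have $v-\vartheta\le\beta+2m$. On the rest of $\partial U$ we have $v-\vartheta\le M-4m$. By (8), Lemma 7 applies with $\sigma=m$ and $d=2$.

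*Step 2: the residual on the contact set.* Let $x\in\Gamma$ correspond to the vector $q$, and let $y$ attain $u_\delta(x)$. Then
$$v(x)-u(y)\ge v(x)-\vartheta(x)\ge M-3m.\tag{10}$$
Put $f(x')=v(x')-\Lambda|x'-z|^2-q\cdot x'$. The pair $(x,y)$ is an interior maximizer of
$$f(x')-u(y')-\frac\alpha2|x'+\delta\nu-y'|^2$$
over $\bar U\times\bar\Omega$. Hence $\xi=Df(x)$ and $X=D^2f(x)$ satisfy
$$\xi=\alpha(x+\delta\nu-y),\qquad|\xi|\le\alpha\delta,\qquad X\le\alpha I .$$

Define $Y\in\mathbb S^n$ by
$$\langle Yk,k\rangle=\max_e\big\{\langle Xe,e\rangle-2\alpha|e-k|^2\big\}.$$
Since $X\le\alpha I$, the maximizer $e=e(k)$ is unique and linear in $k$. Comparing $(x,y)$ with $(x+e(k),y+k)$, we obtain
$$\begin{aligned}u(y+k)-u(y)&\ge\xi\cdot k+\tfrac12\langle Xe,e\rangle-\tfrac\alpha2|e-k|^2+o(|k|^2)\\&\ge\xi\cdot k+\tfrac12\langle Yk,k\rangle+o(|k|^2).\end{aligned}$$
As $u$ is a supersolution, $H(y,u(y),\xi,Y)\ge0$.

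By the definition of $Y$, condition (A3) applies with $2\alpha$ in place of $\alpha$. Using (9), $\alpha\delta^2=4m/\kappa^2$ and $\delta\le m$, we get
$$H(x,u(y),\xi,X)\ge-L\big(8\alpha\delta^2+2\delta(1+\|u\|_\infty+\alpha\delta)\big)\ge-Cm .$$
Moreover, $|Dv(x)-\xi|+\|D^2v(x)-X\|\le Cm$. Now (A1), (A2) and (10) give
$$H[v](x)\ge\gamma(M-3m)-Cm,$$
with $C$ independent of $C_0$. We fix $C_0$ so large that (8) makes the right side at least $m$.

We have shown that (8) implies $H[v]\ge m$ on $\Gamma$. By (6), it also implies
$$|B_1|m^n\le\int_{\{H[v]\ge m,\ b\ge-nK\}}(K+b/n)^n\,dx.\tag{11}$$

*Step 3: small values of $\Psi$.* Since $m\le\omega(1)$, we have $T(m)\ge m/C$. By (7) and $K\le Cm/\delta^2$, condition (8) therefore implies
$$\delta^{2n+2p}\le C_1\Psi(v)$$
for a constant $C_1$. Suppose that $\Psi(v)<c_1$, where $c_1=\rho^{2n+2p}/C_1$. Then (8) fails for every $\delta\le\rho$ with $\delta^{2n+2p}>C_1\Psi(v)$. Taking the infimum over these $\delta$ and using the concavity of $\omega$, we obtain
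$$M\le\beta+C\,\omega\big(\Psi(v)^{1/(2n+2p)}\big).$$

*Step 4: large values of $\Psi$.* Let $\Psi(v)\ge c_1$. Put
$$N=\max v-\|v\|_{\partial\Omega},\qquad N_0=4(1+\|H[0]\|_\infty)/\gamma .$$
If $N\ge N_0$, apply Lemma 7 with $U=\Omega$, $d=\operatorname{diam}\Omega$, $\vartheta=0$, $K=1$ and
$$\sigma=N\min\{1/(2d),\ \gamma/(4L)\}.$$
On $\Gamma$ we have $v\ge N/2$, $|Dv|\le\sigma$ and $D^2v\le0$. So $H[v]\ge\gamma N/4-\|H[0]\|_\infty\ge1$ there, and (7) gives $N^n\le C\Psi(v)$. Whether or not $N\ge N_0$, it follows that
$$M\le\beta+2\|u\|_\infty+N_0+C\Psi(v)^{1/n}.$$
Since $\Psi(v)\ge c_1$, the last term absorbs $2\|u\|_\infty+N_0$. ∎

Under the hypotheses of Theorem 9, all level sets of $\Psi$ are bounded in the maximum norm once the boundary values are bounded. If $u$ is Hölder continuous, the theorem gives a Hölder error bound. We do not claim that its exponent is optimal.

The growth of the penalty, on the other hand, can be determined exactly. Let $\psi:[-1,1]\times\mathbb R\to[0,\infty)$ be continuous, with $\psi(0,b)=0$. Assume that $\psi(\cdot,b)$ is nonincreasing on $[-1,0]$ and nondecreasing on $[0,1]$. Put
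$$\Psi_\psi(v)=\int_\Omega\psi(R[v],-\Delta v)\,dx .$$
We call $\psi$ *reliable* in dimension $n$ if the following holds for all $\Omega$, all proper $H$ satisfying (A1)–(A3), and all solutions $u\in C(\bar\Omega)$ of (1). Whenever $v_k\in C^2(\bar\Omega)$ and $\Psi_\psi(v_k)+\|v_k-u\|_{\partial\Omega}\to0$, we have $\|v_k-u\|_\infty\to0$.

**Theorem 10** *Such a function $\psi$ is reliable in dimension $n$ if and only if, for all $0<|a|\le1$ and all $K>0$,
$$\inf\Big\{\frac{\psi(a,b)}{(1+|b|)^n}\ :\ b\operatorname{sgn}a\ge-K\Big\}>0.\tag{12}$$*

**Proof.** Assume (12), and fix $\delta$ as in the proof of Theorem 9. On the set in (11),
$$\psi(a,b)\ge\psi(T(m),b)\ge c_\delta(K+b/n)^n$$
for some $c_\delta>0$. Thus (8) implies $\Psi_\psi(v)\ge c_\delta|B_1|m^n$. For a sequence as in the definition of reliability, we conclude that
$$\limsup_k\,\max(v_k-u)\le C_0\,\omega(\delta).$$
Now let $\delta\to0$. The lower bound follows by symmetry, with $\psi(-a,-b)$ in place of $\psi$.

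Conversely, suppose that (12) fails. By symmetry we may assume that it fails at some $a=t>0$. Then there are $b_k\ge-K$ with $\psi(t,b_k)/(1+|b_k|)^n\to0$. Let $\Omega=B_1$. After passing to a subsequence, there are two cases.

If $b_k\to\infty$, let $H$ be the operator $F$ of Proposition 3, with solution $u=1$. Take $v_k=1+tc_{\rho_k}$, where $\rho_k=nt/b_k$. By (2) and $T(t)\le t$,
$$\Psi_\psi(v_k)\le|B_1|(nt/b_k)^n\,\psi(t,b_k)\to0,$$
while $\|v_k-u\|_\infty\to t$. After mollification, this contradicts reliability.

If $b_k\to b_0\in\mathbb R$, then $\psi(t,b_0)=0$. Take
$$v=-\frac{b_0|x|^2}{2n},\qquad u=v-t(1-|x|^2),\qquad H=r-u(x).$$
Then $\Psi_\psi(v)=0$ and $v=u$ on $\partial\Omega$, but $v\ne u$. ∎

In particular, $|\phi|^q$ is reliable if and only if $q\ge n$. Thus the $n$th root of a reliable integrand must grow at least linearly in $|b|$ on both quadrants where $ab>0$, as $a_+b_+$ and $a_-b_-$ do.

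Combining the preceding results, we obtain a variational characterization of viscosity solutions.

**Corollary 11** *Assume (A1)–(A3). For $u\in C(\bar\Omega)$, the following statements are equivalent.*

1. *$u$ is a viscosity solution of (1).*
2. *Every sequence $v_k\in C^2(\bar\Omega)$ with $\Psi(v_k)+\|v_k-u\|_{\partial\Omega}\to0$ converges uniformly to $u$.*
3. *There are polynomials $v_k$ that converge uniformly to $u$ and satisfy $\Psi(v_k)\to0$.*

**Proof.** Statement 1 implies 2 by Theorem 9. Statement 2 implies 3 by Theorem 5. Statement 3 implies 1 by Result 2 of Proposition 8. ∎

## 4 Numerical Consequences

For $|a|\le1$ we have $|\phi(a,b)|\le1+2|b|$. Hence $\Psi$ is continuous on $W^{2,p}(\Omega)$. This space embeds in $C(\bar\Omega)$, and $C^2(\bar\Omega)$ is dense in it. Proposition 8 and Theorem 9 therefore remain valid for functions in $W^{2,p}(\Omega)$.

Let $V_k\subset W^{2,p}(\Omega)$ be sets such that the $W^{2,p}$-distance from each polynomial to $V_k$ tends to zero. Polynomials of degree at most $k$ qualify, as do $C^1$ tensor-product splines of degree at least two on refined uniform grids. The sets need not be linear spaces, and no discrete maximum principle is required.

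**Corollary 12** *Let $g\in C(\partial\Omega)$ and $J(v)=\Psi(v)+\|v-g\|_{\partial\Omega}$. Let $v_k\in V_k$ satisfy $J(v_k)-\inf_{V_k}J\to0$.*

1. *Suppose that (A1)–(A3) hold and that (1) has a solution $u\in C(\bar\Omega)$ with boundary values $g$. Then $v_k\to u$ uniformly, and Theorem 9 bounds the error of each $v_k$.*
2. *Suppose instead that strong comparison and the hypothesis of Result 1 of Proposition 8 hold. Then $v_k$ converges to the solution locally uniformly in $\Omega$. This applies to every strictly feasible NCP($F$) with $F$ proper for which strong comparison holds.*

**Proof.** Theorem 5 and the continuity of $J$ on $W^{2,p}(\Omega)$ give $\inf_{V_k}J\to0$. Hence $J(v_k)\to0$. Apply Theorem 9 in the first case and Proposition 8 in the second. ∎

Corollary 12 assumes exact integration and approximate global minimization. Theorem 6 concerns stationarity in function space, and does not exclude local minimizers within a fixed set $V_k$. We have not carried out numerical experiments.
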